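# Inductive Inference of All Computable Functions up to Provable Equivalence

Claude

*Autonomous unpublished manuscript*

## 1 Brief Summary of Results

A machine reads the values of a computable function $f$ and conjectures definitions of $f$ in first order arithmetic. By Gold's theorem, no machine settles on one correct *formula* for every computable $f$. We prove that some machine always settles on one correct *theory*.

On every computable $f$, this machine outputs $\Sigma^0_2$-definitions which are eventually correct and all provably equivalent to one another in Peano Arithmetic (**PA**). If one fixed sentence is conjoined to them, they are eventually equivalent in pure logic.

The machine is also economical. Suppose the shortest program for $f$ has $\ell$ bits. Then the machine changes its theory at most $\ell$ times, and its final theory is axiomatized by a fixed formula with a parameter of at most $\ell+3$ bits. We determine, up to constant factors, the whole tradeoff between the size of this parameter and the number of theory changes.

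We then determine what each level of the Arithmetical Hierarchy contributes. Below, $\mathcal R$ is the class of computable functions and **Bc** is behaviorally correct inference.

| Definitions | What can be inferred up to provable equivalence |
|---|---|
| $\Sigma^0_1$ | exactly the classes in **Bc** |
| $\Sigma^0_2$ or $\Sigma^0_3$ | all of $\mathcal R$, either with short axioms or with provable computability, but not with both |
| $\Sigma^0_4$ | all of $\mathcal R$, with both |

From $\Sigma^0_2$ upward, convergence up to provable equivalence is worth exactly one Turing jump. As a consequence, for any global property, a single machine infers *every* function having a provably total $\Sigma^0_2$-definition from which that property is provable. The property is provable from each of its conjectures.

## 2 Introduction

The theorems of Putnam [Put63] and Gold [Gol67] are commonly read as limits on any science carried out by algorithmic agents. Gold's criterion asks a scientist eventually to stop changing hypotheses, and it counts any change of wording as a change of hypothesis. The usual alternative, behaviorally correct inference [Bar74, CS83], asks only that the hypotheses eventually denote the right object. It permits an endless succession of hypotheses that the scientist's mathematics cannot show to agree.

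A theory is ordinarily identified with its set of consequences. This suggests a criterion between those two: the scientist may keep reformulating, provided that eventually each reformulation can be *proved* equivalent to the one before.

We are led to this criterion by Case and Suraj [CS02]. Continuing [CJS92, BCJS94], they assess an inferred definition by what can be proved from it. They construct a class of monotone computable functions that is outside **Bc** but can be inferred with $\Sigma^0_2$-definitions. From these definitions one can prove monotonicity and computability, although no data point is provable. They apply provability to one conjecture at a time. We apply it to the relation between successive conjectures, and their specially constructed class can then be replaced by all of $\mathcal R$.

Several ways of inferring $\mathcal R$ are already known; see Theorem 3.1. They allow errors, use an oracle, or require only semantic convergence. The closest to ours always conjectures the $\Sigma^0_2$-definition "the function computed by the least program that fits the data so far." That machine does *not* converge up to provable equivalence on all of $\mathcal R$, in any sound axiomatizable theory. Neither does any other machine whose conjectures provably fit the data (Corollary 4.2).

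Our quantitative bounds have classical antecedents. Logarithmic mind change bounds for enumerable classes of total functions go back to Bārzdiņš and Freivalds [BF72]. Inference of nearly minimal programs was studied in [Fre75, Kin77, Che82]; with ordinary programs and syntactic convergence it fails already for the functions of finite support.

Equivalence relations have entered inductive inference in other roles. In [BGJLS20], an r.e. equivalence relation acts on the data. In [CRS26], a relation coarser than semantic equality determines correctness, while convergence stays syntactic. To our knowledge, convergence up to provable equivalence has not been studied before.

Three familiar ideas enter the proofs.

- A formula can be arranged to become provably equivalent to another when a computation halts. This underlies the study of provable equivalence as an r.e. relation [Vis80, BS83].
- Paths in narrow enumerable trees can be given short names; compare [Ver19].
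- The proof of Theorem 4.5 uses a simple set construction with restraints, in the manner of Sacks preservation [Soa87].

Section 3 gives the definitions, and Section 4 states and proves the results.

## 3 Preliminaries

### 3.1 Notation

$N$ is the set of natural numbers. A *string* is a finite sequence from $N$, and $\lambda$ is the empty string. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$, and $\sigma\sqsubset\tau$ if it is a proper prefix. The strings $\sigma a$, for $a\in N$, are the *children* of $\sigma$. Distinct children of one string are *siblings*. The parent of a nonempty $\sigma$ is $\sigma^-$.

For $g:N\to N$, $g[n]$ is the string of the first $n$ values of $g$. Sets are identified with their characteristic functions. "Almost all" means "all but finitely many."

Fix an acceptable programming system $\varphi$ with complexity measure $\Phi$. We write $\sigma\sqsubseteq\varphi_p$ if $\varphi_p(x){\downarrow}=\sigma(x)$ for all $x<|\sigma|$. $W_i$ is the $i$-th r.e. set, and $K$ is the halting problem. A subscript $s$ on an r.e. set or relation denotes the finite part enumerated in $s$ steps.

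For $f\in\mathcal R$, $\mathrm{MinProg}(f)$ is the least $p$ with $\varphi_p=f$. $\mathcal R_{0,1}$ is the class of $\{0,1\}$-valued computable functions. $\mathrm{FinSup}$ consists of those members of $\mathcal R_{0,1}$ that are $0$ almost everywhere.

The system $\varphi$ is *optimal* [Sch74] if, for each partial computable $\psi(\cdot,\cdot)$, there is a $c$ such that every $\psi(i,\cdot)$ has a $\varphi$-program at most $c(i+1)$. Only Theorem 4.2 assumes optimality.

### 3.2 Definitions and Their Theories

Throughout, **T** is an arbitrary computably axiomatized extension of **PA**, in the language of arithmetic, all of whose theorems are true.

A *definition* is an arithmetical formula $d(x,y)$. It defines a relation $[d]\subseteq N^2$, and it *defines $f$* if $[d]$ is the graph of $f$. We call $d$ a $\Sigma^0_n$-definition if the usual effective, **PA**-provable quantifier manipulations put it in $\Sigma^0_n$ form. Numbers occurring in formulas stand for their numerals.

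Following [CS02], $\ll E\gg$ is a natural formalization of $E$. In particular, $\ll d\text{ is total}\gg$ is $\forall x\,\exists!y\;d(x,y)$. The sentence $\ll d\text{ is computable}\gg$ says that $d$ is total and that some Turing machine computes it.

We repeatedly use $\Sigma^0_1$-completeness: every true $\Sigma^0_1$-sentence is provable in Robinson's arithmetic **Q**, and hence in **PA** [HP93].

**Definition 3.1** We write $d\sim_{\mathbf T}d'$ if $\mathbf T\vdash\forall x,y\,[d(x,y)\leftrightarrow d'(x,y)]$. The equivalence class of $d$ is its *theory*, and each member of the class is an *axiom* for that theory.

To see the reason for these names, let $F$ be a new relation symbol for the phenomenon observed. Adding $\forall x,y\,[F(x,y)\leftrightarrow d(x,y)]$ to **T** gives the same theorems as adding the corresponding sentence for $d'$ exactly when $d\sim_{\mathbf T}d'$.

The relation $\sim_{\mathbf T}$ is r.e., and $d\sim_{\mathbf T}d'$ implies $[d]=[d']$.

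### 3.3 Criteria of Success

A *machine* is a total computable map from strings to definitions. A *$\Sigma^0_n$-machine* outputs only $\Sigma^0_n$-definitions.

A class $\mathcal C\subseteq\mathcal R$ is in **Ex** if some $\Sigma^0_1$-machine, on each $f\in\mathcal C$, almost always outputs one and the same definition of $f$. It is in **Bc** if some $\Sigma^0_1$-machine, on each $f\in\mathcal C$, almost always outputs definitions of $f$. These agree with the usual criteria for programs [JORS99].

**Definition 3.2** Let **M** be a machine and $g:N\to N$.

(a) **M** ***T**-converges on $g$ to $d$* if $\mathbf M(g[n])\sim_{\mathbf T}d$ for almost all $n$. The theory of $d$ is then the *final theory* of **M** on $g$.

(b) **M** ***T**-identifies* $g$ if it **T**-converges on $g$ to a definition of $g$. It **T**-identifies a class if it **T**-identifies each member.

(c) A *theory change* on $g$ is an $n$ with $\mathbf M(g[n])\not\sim_{\mathbf T}\mathbf M(g[n+1])$.

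Our positive results are proved for **PA**, so they hold for every **T**. Our negative results are proved for every **T**.

The following known results are the points of comparison.

**Theorem 3.1**

*(a) No machine, whatever definitions it uses, converges syntactically to a definition of $f$ on every $f\in\mathcal R$.*

*(b) $\mathbf{Ex}\subsetneq\mathbf{Bc}$, and $\mathcal R\notin\mathbf{Bc}$.*

*(c) Some machine, on every $f\in\mathcal R$, almost always outputs programs for finite variants of $f$.*

*(d) With an oracle for $K$, all of $\mathcal R$ can be **Ex**-identified.*

*(e) Some $\Sigma^0_2$-machine, on every $f\in\mathcal R$, almost always outputs definitions of $f$.*

Part (a) is given by Gold's argument [Gol67]: either mind changes can be forced forever along a computable function, or all extensions of some string receive the same conjecture. For (b) see [Bar74, CS83]. Part (c) is Harrington's [CS83]. Adleman and Blum [AB91] showed that the oracles sufficing for (d) are exactly the high ones. Part (e) is witnessed by the least-program machine of Section 2; see [CJS92] for inference with such limiting programs.

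## 4 Results

Call $h$ a *size bound* if it is computable and nondecreasing and $h(x)\ge 2x$ for all $x$. Given a size bound $h$, put

$$m_0=1,\qquad m_{k+1}=h(m_k),\qquad h^*(p)=\min\{k\mid p<m_k\}.$$

Here is the main theorem.

**Theorem 4.1** *Let $h$ be a size bound. There are a $\Sigma^0_2$-formula $\delta(z,x,y)$ and a machine **M**, each of whose conjectures is an instance $\delta_e=\delta(e,x,y)$, such that $\mathbf{PA}\vdash\forall z\ll\delta_z\text{ is total}\gg$ and the following hold for every $f\in\mathcal R$, with $p=\mathrm{MinProg}(f)$.*

1. ***M** **PA**-identifies $f$.*
2. *The final theory has an axiom $\delta_e$ with $e\le 4h(p)$.*
3. ***M** makes at most $h^*(p)$ theory changes on $f$.*

For $h(x)=2x$ we get $e\le 8p$, and $h^*(p)$ is the number of bits of $p$. These are the bounds of Section 1. Faster growing $h$ give fewer theory changes. For example, a parameter about twice as long as $p$ allows $O(\log\log p)$ of them.

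The individual conjectures need not be short. The machine keeps introducing new ones, and almost all of them later turn out to be restatements of one short axiom.

**Proof of Theorem 4.1.** Let

$$U_k=\{\sigma\mid(\exists p<m_k)[\sigma\sqsubseteq\varphi_p]\}.$$

Let $U_{k,s}$ consist of those $\sigma$ of length at most $s$ for which some $p<m_k$ satisfies $\Phi_p(x)\le s$ and $\varphi_p(x)=\sigma(x)$ for all $x<|\sigma|$. These finite sets are closed under prefixes, increase with $k$ and $s$, and can be computed from $k$ and $s$.

The *level* of $\sigma$ is the least $k$ with $\sigma\in U_k$. Every string has a level, and extending a string never lowers its level.

A *fork* of a set of strings is a member that has a sibling in the set. The set $U_k$ is a union of $m_k$ prefix-closed chains. One chain has no forks, and adding a chain creates at most two. Hence $U_k$ has at most $2(m_k-1)$ forks.

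*Markers.* A *marker* is either the *root* $(0,\lambda)$ or a pair $(k,\rho)$ with $k\ge1$ and $\rho$ a fork of $U_k$. We call $k$ its *rank* and $\rho$ its *string*. The root is *live* at every stage. Any other marker $(k,\rho)$ is live at stage $s$ if

(i) $k\le s$ and $\rho$ is a fork of $U_{k,s}$,

(ii) $\rho\notin U_{k-1,s}$, and

(iii) no proper extension of $\rho$ is a fork of $U_{k,s}$.

Once (i) holds it holds forever, and once (ii) or (iii) fails it fails forever. So the stages at which a marker is live form an interval, possibly empty.

A marker is *permanent* if it is live at almost all stages. For $k\ge1$, this means that $\rho\notin U_{k-1}$ and no proper extension of $\rho$ is a fork of $U_k$.

**Claim 4.1** *Suppose two distinct markers are live at the same stage and have comparable strings. Then their ranks differ, and the one of lower rank has the strictly shorter string.*

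*Proof.* Equal ranks are excluded by (iii). Let the markers be $(k,\rho)$ and $(k',\rho')$ with $k<k'$, and let the stage be $s$. The prefix-closed set $U_{k'-1,s}$ contains $\rho$, and by (ii) it omits $\rho'$. So $\rho\sqsubset\rho'$. □

Suppose $(k,\rho)$ is live at $s-1$ but not at $s$. Its *heir* is the marker of highest rank among those $(k',\rho')$ that are live at $s$ and satisfy $k'<k$ and $\rho'\sqsubseteq\rho$. The root is a candidate, so the heir exists. It is unique by Claim 4.1.

Give the root the number $0$. Put $\nu_0=0$ and $\nu_k=2(m_1+\dots+m_k)$, so that $\nu_k\le4m_k$. Give the markers of rank $k$ consecutive numbers in the interval $(\nu_{k-1},\nu_k]$, in the order in which the forks of $U_k$ are enumerated.

We obtain two partial computable functions: $\mathrm{str}(e)$ is the string of marker $e$, and $\mathrm{heir}(e)$ is the number of its heir. Whenever it is defined, $\mathrm{heir}(e)<e$. We use a program for $\mathrm{heir}$ that checks this inequality before halting, so that **PA** proves it.

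*The formula.* The *preferred child* of a string is its child of least level, with ties broken by least last entry. Let $\mathrm{path}(\rho):N\to N$ be obtained by starting from $\rho$ and repeatedly passing to the preferred child. Let $\delta(z,x,y)$ say:

> there is a sequence $z=z_0,z_1,\dots,z_r$ such that $\mathrm{heir}(z_i)=z_{i+1}$ for all $i<r$, $\mathrm{heir}(z_r)$ is undefined, and $\mathrm{path}(\mathrm{str}(z_r))(x)=y$.

**N.B. 4.1** In this formula, an undefined $\mathrm{str}(z_r)$ is read as $\lambda$. If no child of $\sigma$ has a level, the preferred child is taken to be $\sigma0$. With these defaults, **PA** need not prove that $h$ is total or that $\varphi$ is acceptable.

The relation "$\sigma\in U_k$" is $\Sigma^0_1$. Apart from the $\Pi^0_1$ default case, "$\sigma a$ is preferred" says

$$(\exists k)\big[\sigma a\in U_k\ \wedge\ (\forall k'<k)(\forall b)[\sigma b\notin U_{k'}]\ \wedge\ (\forall b<a)[\sigma b\notin U_k]\big].$$

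Thus $\delta$ is built from $\Sigma^0_1$- and $\Pi^0_1$-formulas by conjunction, disjunction, existential quantification and bounded universal quantification. It is therefore $\Sigma^0_2$.

In **PA**, every chain of heirs terminates because it decreases. Every string has exactly one preferred child, by the least number principle, and so $\mathrm{path}(\rho)$ is total by induction. Hence **PA** proves that every $\delta_z$ is total. Directly from the definition of $\delta$, it also proves

$$\forall z,z'\,\big[\mathrm{heir}(z)=z'\ \to\ \forall x,y\,[\delta(z,x,y)\leftrightarrow\delta(z',x,y)]\big].\tag{4.1}$$

By $\Sigma^0_1$-completeness,

$$\mathrm{heir}(e)=e'\quad\text{implies}\quad\delta_e\sim_{\mathbf{PA}}\delta_{e'}.\tag{4.2}$$

*The machine.* On input $\tau$, **M** considers the markers that are live at stage $|\tau|$ and whose strings are prefixes of $\tau$. It selects the one of highest rank and outputs $\delta_e$, where $e$ is that marker's number. By (i), this is a finite computation.

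Now fix $f\in\mathcal R$, and let $p=\mathrm{MinProg}(f)$ and $k_f=h^*(p)$. Every prefix of $f$ lies in $U_{k_f}$. Say that a marker is *on $f$* if its string is a prefix of $f$.

By (ii), permanent markers on $f$ have rank at most $k_f$. By Claim 4.1, there is at most one of each rank. Let $\mu^*$ be the one of highest rank, with string $\rho^*$ and number $e^*$.

**Claim 4.2** *$\delta_{e^*}$ defines $f$.*

*Proof.* Since $\mu^*$ has no heir, we must show that $\mathrm{path}(\rho^*)=f$.

Call a nonempty prefix $\rho$ of $f$ a *surprise* if some sibling of $\rho$ has level at most that of $\rho$. A nonempty prefix that is not a surprise is the preferred child of its parent. So it suffices to show that no surprise is longer than $\rho^*$.

Every surprise is a fork of $U_{k_f}$, so there are finitely many. If there are any, let $\rho$ be the longest, and let $k$ be its level. Then $\rho$ is a fork of $U_k$, so $k\ge1$, and $\rho\notin U_{k-1}$.

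Suppose some proper extension of $\rho$ were a fork of $U_k$. Then it or one of its siblings would be a string $\eta\in U_k$ that extends $\rho$ and is not a prefix of $f$. Let $n\ge|\rho|$ be least with $\eta(n)\ne f(n)$. The prefix of $\eta$ of length $n+1$ is a sibling of $f[n+1]$ and has level at most $k$, whereas $f[n+1]$ has level at least $k$. This makes $f[n+1]$ a surprise longer than $\rho$, a contradiction.

Hence $(k,\rho)$ is a permanent marker on $f$. By Claim 4.1, $\rho\sqsubseteq\rho^*$. □

For $s\ge n$, define a marker $\mu_n(s)$ as follows. Let $\mu_n(n)$ be the marker that **M** selects on $f[n]$. For $s>n$, let $\mu_n(s)$ be $\mu_n(s-1)$ if that marker is live at $s$, and its heir otherwise.

Each $\mu_n(s)$ is live at $s$, and its string is a prefix of $f[n]$. Each move lowers the rank, so $\mu_n(s)$ settles on a permanent marker $\mu_n$ on $f$. By (4.2),

$$\mathbf M(f[n])\sim_{\mathbf{PA}}\delta_e,\quad\text{where $e$ is the number of }\mu_n.\tag{4.3}$$

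**Claim 4.3** *The rank of $\mu_n$ is nondecreasing in $n$, and $\mu_n=\mu^*$ for almost all $n$.*

*Proof.* We show by induction on $s\ge n+1$ that the rank of $\mu_n(s)$ is at most that of $\mu_{n+1}(s)$. For $s=n+1$, this holds because $\mu_n(s)$ is among the markers from which **M** selects on $f[n+1]$.

Assume it holds at $s-1$.

*Case 1: The two ranks are equal at $s-1$.* Then the markers are equal by Claim 4.1, and they remain equal.

*Case 2: The inequality is strict at $s-1$.* By Claim 4.1, the string of $\mu_n(s-1)$ is a prefix of the string of $\mu_{n+1}(s-1)$. Hence so is the string of $\mu_n(s)$. Moreover, $\mu_n(s)$ is live at $s$ and has lower rank than $\mu_{n+1}(s-1)$. If the latter is replaced at $s$, then $\mu_n(s)$ is therefore a candidate for its heir. Either way, the inequality holds at $s$.

This proves the first assertion. For the second, let $n\ge|\rho^*|$ be so large that $\mu^*$ is live at all $s\ge n$. The same induction, comparing the constant marker $\mu^*$ with $\mu_n(s)$, shows that the rank of $\mu_n(s)$ never falls below that of $\mu^*$. So $\mu_n=\mu^*$. □

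Claims 4.2 and 4.3, together with (4.3), give Clause 1 with $\delta_{e^*}$ as an axiom of the final theory.

If $p=0$, then $k_f=0$ and $e^*=0$. Otherwise $m_{k_f-1}\le p$, so $e^*\le4m_{k_f}\le4h(p)$. This is Clause 2.

By (4.3), a theory change at $n$ requires $\mu_n\ne\mu_{n+1}$, and hence an increase in rank. The ranks lie between $0$ and $k_f$, which gives Clause 3. □ for Theorem 4.1

**Corollary 4.1** *There is a machine whose conjectures on each $f\in\mathcal R$ are eventually all equivalent, in pure first order logic, to one definition of $f$.*

*Proof.* Let $A$ be a conjunction of finitely many axioms of **PA** that proves **Q** and (4.1). Output $A\wedge\delta_e$ in place of $\delta_e$. If $\mathrm{heir}(e)=e'$, then $A$ proves that $\delta_e$ and $\delta_{e'}$ are equivalent, so $A\wedge\delta_e$ and $A\wedge\delta_{e'}$ are logically equivalent. The proof above used no other equivalences. Since $A$ is true, the relations defined are unchanged. □

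The next theorem shows that, given Clause 2, the bound in Clause 3 is optimal up to a constant factor. Stronger theories and more complex definitions do not help.

**Theorem 4.2** *Let $\varphi$ be optimal, $h$ a size bound, $c\ge1$ an integer, and $d_0,d_1,\dots$ any computable list of definitions. Suppose **M** **T**-identifies every $f\in\mathrm{FinSup}$, and its final theory on $f$ has an axiom $d_e$ with $e\le c\cdot h(\mathrm{MinProg}(f))$.*

*Then there is a constant $C$ such that, for every $j\ge1$, **M** makes at least $j$ theory changes on some $f\in\mathrm{FinSup}$ with $h^*(\mathrm{MinProg}(f))\le Cj$.*

A theory change cannot in general be recognized effectively. We use the fact that an r.e. equivalence relation on a finite set can be computed from its number of classes. That number is small enough to be built into a program.

**Proof of Theorem 4.2.** For a parameter $a\ge1$, put

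$$p_0=4^a,\qquad b_j=c\cdot h(p_j),\qquad p_{j+1}=4^ab_j.$$

Then $b_0\ge8$ and $b_{j+1}\ge8b_j$. Fix an effective enumeration of

$$E=\{(\sigma,e)\mid\sigma\text{ is binary and }\mathbf M(\sigma)\sim_{\mathbf T}d_e\}.$$

**Begin procedure** $S(a,j,r)$, for $1\le r\le b_j+1$.

1. Enumerate the pairs $e,e'\le b_j$ with $d_e\sim_{\mathbf T}d_{e'}$. Stop when the equivalence relation $\approx$ that they generate on $\{0,\dots,b_j\}$ has at most $r$ classes.
2. Put $\sigma_{-1}=\lambda$. For $i=0,\dots,j$, let $(\sigma_i,e_i)$ be the first pair in the enumeration of $E$ such that $\sigma_{i-1}\sqsubset\sigma_i$, $e_i\le b_i$, and, if $i>0$, $e_i\not\approx e_{i-1}$.
3. Output $\sigma_j$.

**End procedure.**

For $v\in\{0,1\}$, code $(a,j,r,v)$ by the number

$$u=2^a\big(4(b_j+r)+2v+1\big).$$

For fixed $a$, the intervals $(b_j,2b_j+1]$ are disjoint, so $u$ can be decoded effectively. Also $u+1\le9\cdot2^ab_j$.

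Let $\psi(u,\cdot)$ be the function $\sigma v0^\infty$ if $S(a,j,r)$ halts with output $\sigma$. In all other cases let it be everywhere undefined. Optimality gives a constant $c_0$ for $\psi$, independent of $a$.

Now fix $a$ so large that $2^a\ge9c_0$ and $\mathrm{MinProg}(0^\infty)\le p_0$. Then, whenever $S(a,j,r)$ outputs $\sigma$,

$$\mathrm{MinProg}(\sigma v0^\infty)\le p_{j+1}\quad\text{for }v=0,1.\tag{4.4}$$

Let $r_j$ be the true number of theories among $d_0,\dots,d_{b_j}$. In $S(a,j,r_j)$, Step 1 halts with $\approx$ equal to true **T**-equivalence on these indices. So these runs, for different $j$, find the same pairs $(\sigma_i,e_i)$ as far as they go.

**Claim 4.4** *$S(a,j,r_j)$ halts for every $j$.*

*Proof.* For $j=0$, the final theory of **M** on $0^\infty$ supplies a suitable pair.

Suppose the claim holds for $j$. At least one of the two functions $\sigma_jv0^\infty$ is not defined by $d_{e_j}$. By (4.4), the final theory on that function has an axiom $d_e$ with $e\le b_{j+1}$. By soundness, $d_e\not\sim_{\mathbf T}d_{e_j}$. A long enough prefix of that function, paired with $e$, meets the conditions for $i=j+1$. □

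Let $f=\sigma_j0^\infty$. We have $\mathbf M(\sigma_{i-1})\not\sim_{\mathbf T}\mathbf M(\sigma_i)$ for $1\le i\le j$. So **M** makes at least $j$ theory changes on $f$.

Choose $t$ with $2^{t-1}\ge4^ac$. Since $h(x)\ge2x$, applying $h$ to $p_i$ a total of $t$ times gives at least $p_{i+1}$. Also $p_0\le m_t$. By (4.4),

$$\mathrm{MinProg}(f)\le p_{j+1}\le m_{t(j+2)}.$$

Thus $h^*(\mathrm{MinProg}(f))\le t(j+2)+1\le4tj$. □ for Theorem 4.2

We turn to $\Sigma^0_1$-definitions. Their semantic equality is $\Pi^0_2$-complete, while their provable equivalence is only r.e. Nevertheless, semantic convergence can always be turned into provable convergence.

**Theorem 4.3**

*(a) For every $\Sigma^0_1$-machine $\mathbf M_0$ there is a $\Sigma^0_1$-machine **M** with the following property. For all $g:N\to N$ and $S\subseteq N^2$, if $[\mathbf M_0(g[n])]=S$ for almost all $n$, then **M** **PA**-converges on $g$ to a definition of $S$.*

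*(b) For $\mathcal C\subseteq\mathcal R$, the following are equivalent.*

1. *$\mathcal C\in\mathbf{Bc}$.*
2. *Some $\Sigma^0_1$-machine **PA**-identifies $\mathcal C$.*
3. *Some machine **T**-converges, on each $f\in\mathcal C$, to a definition $d$ of $f$ such that $\mathbf T\vdash d(x,y)$ whenever $f(x)=y$.*

Part (a) assumes nothing about what the data mean. It therefore applies equally to inferring grammars for r.e. languages from texts or informants. For functions, the implication from 1 to 2 can also be derived from Podnieks' characterization of **Bc** by next-value prediction [Pod74].

**Proof of Theorem 4.3.** (a) Put $V_\sigma=[\mathbf M_0(\sigma)]$. For nonempty $\sigma$, the assertion $V_\sigma=V_{\sigma^-}$ is $\Pi^0_2$. Hence there are uniformly decidable sets $Z_\sigma$, with least element $|\sigma|$, such that $Z_\sigma$ is infinite exactly when $V_\sigma=V_{\sigma^-}$.

For nonempty $\tau$, let $B(\tau)$ say that $|\tau|$ is the greatest element of $Z_\sigma$ for some nonempty $\sigma\sqsubseteq\tau$. This is $\Pi^0_1$. Let $B_s(\tau)$ say that the search for a refutation of $B(\tau)$ has not succeeded within $s$ steps.

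Put $\mathbf M(\lambda)=\mathbf M_0(\lambda)$. For nonempty $\tau$, let $\mathbf M(\tau)$ be the $\Sigma^0_1$-definition

$$(\exists s)\big[B_s(\tau)\wedge(x,y)\in V_{\tau,s}\big]\ \vee\ \big[\neg B(\tau)\wedge\mathbf M(\tau^-)(x,y)\big].$$

If $B(\tau)$ is true, this defines $V_\tau$. If $B(\tau)$ is false, **PA** verifies the step at which it is refuted. Then, for an explicitly listed finite set $D\subseteq V_\tau$,

$$\mathbf M(\tau)\ \sim_{\mathbf{PA}}\ \big[(x,y)\in D\ \vee\ \mathbf M(\tau^-)(x,y)\big].\tag{4.5}$$

Let $g$ and $S$ be as in the statement. Only finitely many of the sets $Z_{g[n]}$ are finite. Let $n^*$ be the largest of their maxima, or $0$ if there are none. Then $V_{g[n]}=S$ for all $n\ge n^*$, the conjecture $\mathbf M(g[n^*])$ defines $S$, and $B(g[n])$ is false for all $n>n^*$.

Let $n>n^*$, and assume inductively that $\mathbf M(g[n-1])$ defines $S$. In (4.5) for $\tau=g[n]$ we have $D\subseteq S$. By $\Sigma^0_1$-completeness, **PA** proves that each pair in $D$ satisfies $\mathbf M(g[n-1])$. Hence $\mathbf M(g[n])\sim_{\mathbf{PA}}\mathbf M(g[n-1])$, and the induction continues.

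(b) Part (a) shows that 1 implies 2. By $\Sigma^0_1$-completeness, 2 implies 3. Given a machine **M** as in 3, conjecture on $\sigma$ the r.e. set $\{(x,y)\mid\mathbf T\vdash\mathbf M(\sigma)(x,y)\}$. On $f\in\mathcal C$, this set is almost always the graph of $f$. So 3 implies 1. □ for Theorem 4.3

**Corollary 4.2** *Suppose $\mathbf T\vdash\mathbf M(\sigma)(x,\sigma(x))$ for all $\sigma$ and all $x<|\sigma|$. Then the computable functions that **M** **T**-identifies form a class in **Bc**. In particular, **M** does not **T**-identify $\mathcal R$.*

*Proof.* Every data point is provable from almost all conjectures, and hence from any axiom of the final theory. Apply Theorems 4.3(b) and 3.1(b). □

The corollary applies to the least-program machine, because **PA** proves, for each $\sigma$, that a least program extending $\sigma$ exists and extends $\sigma$.

From $\Sigma^0_2$ upward, the power of the criterion has an exact description on arbitrary data.

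**Theorem 4.4**

*(a) Let $n\ge2$, let $d_0,d_1,\dots$ be a computable list of $\Sigma^0_n$-definitions, and let $L$ be a total $K$-computable map from strings to $N$. There is a $\Sigma^0_n$-machine **M** such that:*

1. *for every $g:N\to N$, if $\lim_mL(g[m])=i$, then **M** **PA**-converges on $g$ to a definition of $[d_i]$;*
2. *for every $\tau$ there is a finite set $I$ with $\mathbf{PA}\vdash\bigvee_{i\in I}\forall x,y\,[\mathbf M(\tau)(x,y)\leftrightarrow d_i(x,y)]$.*

*(b) Conversely, for every machine **M** there is a $K$-computable map from strings to definitions that, wherever **M** **T**-converges, converges syntactically to a conjecture of **M** in the final theory.*

**Proof of Theorem 4.4.** (a) By the Limit Lemma, write $L=\lim_sL_s$ with the $L_s$ uniformly computable. Call $(\sigma,s)$ *critical* if

(i) $L_t(\rho)=L_s(\rho)$ for all $t\ge s$ and all $\rho\sqsubseteq\sigma$,

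(ii) $s=0$, or $L_{s-1}(\rho)\ne L_s(\rho)$ for some $\rho\sqsubseteq\sigma$, and

(iii) $\sigma=\lambda$, or $L_s(\sigma)\ne L_s(\sigma^-)$.

This is a $\Pi^0_1$ condition. For each $\sigma$, exactly one $s$ satisfies (i) and (ii), and for it $L_s(\sigma)=L(\sigma)$. That pair is critical exactly when $\sigma=\lambda$ or $L(\sigma)\ne L(\sigma^-)$.

Given $\tau$, list the pairs $(\sigma,s)$ with $\sigma\sqsubseteq\tau$ and $s\le|\tau|$, in lexicographic order of $(|\sigma|,s)$. Let $\mathbf M(\tau)$ be the following finite definition by cases:

> $d_{L_s(\sigma)}(x,y)$, where $(\sigma,s)$ is the last critical pair on the list; or $d_0(x,y)$, if no pair on the list is critical.

The case conditions are Boolean combinations of $\Pi^0_1$-sentences, and are logically exclusive and exhaustive. So $\mathbf M(\tau)$ is $\Sigma^0_n$, and Clause 2 holds.

**PA** refutes every false assertion that a given pair is critical. Up to $\sim_{\mathbf{PA}}$, we may therefore delete all noncritical pairs from the list.

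If $L$ converges on $g$ to $i$, only finitely many critical pairs $(\sigma,s)$ have $\sigma\sqsubseteq g$. For almost all $m$, the shortened list for $g[m]$ consists of exactly these pairs. Its last member has $L_s(\sigma)=i$. This gives Clause 1.

(b) On $\tau$, use $K$ to find the shortest $\sigma\sqsubseteq\tau$ with $\mathbf M(\sigma)\sim_{\mathbf T}\mathbf M(\tau)$, and output $\mathbf M(\sigma)$. □ for Theorem 4.4

A *global property* is a sentence $P$ of arithmetic with one extra binary relation symbol. We write $P(d)$ for the result of substituting $d$ for that symbol.

**Corollary 4.3** *Let $P$ be a global property. Let $\mathcal C_P$ be the class of all functions, computable or not, that have a $\Sigma^0_2$-definition $d$ with $\mathbf T\vdash\ \ll d\text{ is total}\gg\wedge\,P(d)$. If $\mathcal C_P\neq\emptyset$, then one $\Sigma^0_2$-machine **PA**-identifies all of $\mathcal C_P$, and **T** proves totality and $P$ for each of its conjectures.*

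*Proof.* List these definitions effectively as $d_0,d_1,\dots$. They define total functions, uniformly computable in $K$. Let $L(\sigma)$ be the least $i\le|\sigma|$ whose function extends $\sigma$, or $0$ if there is none. On each member of $\mathcal C_P$, $L$ converges to a correct index.

Apply Theorem 4.4(a). By Clause 2, totality and $P$ follow in **T**, for each conjecture, by a finite case analysis. □

For example, take $\mathbf T=\mathbf{PA}$ and let $P$ be computability. Consider the $\Sigma^0_2$-definition that follows $\varphi_p$ up to its first divergence, if any, and is $0$ from there on. **PA** proves it computable, by cases on whether a divergence occurs. So $\mathcal C_P=\mathcal R$.

Similarly, one can follow $\varphi_p$ until it diverges or fails to increase, and count upward from there. So a single machine infers *all* strictly increasing computable functions, with monotonicity and computability provable in **PA**. These are the two properties obtained for a special class in [CS02].

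Thus $\mathcal R$ can be inferred with short axioms, and it can be inferred with provable computability. The last theorem finds the exact level at which the two demands become compatible.

**Theorem 4.5** *Consider the following assertion about a class $\mathcal C$ and a number $n$.*

> *There are a machine **M**, a computable list $d_0,d_1,\dots$ of $\Sigma^0_n$-definitions, and a computable function $h$ such that, on each $f\in\mathcal C$, **M** **T**-converges to a definition $d_e$ of $f$ with $e\le h(\mathrm{MinProg}(f))$ and $\mathbf T\vdash\ \ll d_e\text{ is computable}\gg$.*

*(a) For $n=3$ the assertion is false, for every **T**, already when $\mathcal C=\mathcal R_{0,1}$.*

*(b) For $n=4$ it is true with $\mathcal C=\mathcal R$, $\mathbf T=\mathbf{PA}$ and $h(p)=8p$.*

The first open question of [CS02] asks whether their tradeoffs recur at higher levels while the functions remain computable. Theorem 4.5 gives a tradeoff of that kind, though with different clauses.

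**Proof of Theorem 4.5.** (a) Suppose **M**, the $d_e$ and $h$ exist. We may take $h$ nondecreasing. Write $\sim$ for $\sim_{\mathbf T}$, and let $G$ be the r.e. set of all $e$ with $\mathbf T\vdash\ \ll d_e\text{ is computable}\gg$. We construct a noncomputable r.e. set $X$ whose characteristic function is defined by some $d_e$ with $e\in G$. This contradicts the soundness of **T**.

We also construct programs $q(j,i)$ for $i\le j$. By the Operator Recursion Theorem [Cas74], the construction may use an r.e. index for $X$ and the total computable function $q$. Put

$$b_j=\max\{h(q(j',i))\mid i\le j'\le j\}.$$

The assertion $(\exists x,y)[d_e(x,y)\wedge y\ne X(x)]$ is $\Sigma^0_3$, uniformly in $e$ and the index for $X$. From that index we therefore obtain a decidable predicate $F$ such that, for $e\in G$,

$$d_e\text{ does not define }X\iff(\exists j)\,[F(e,j,s)\text{ holds for infinitely many }s].\tag{4.6}$$

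The construction maintains a *target* $e$, initially any fixed member of $G$. It also maintains numbers $n_j$ and *restraints* $r_j$, all initially $0$. $X_s$ is the set of numbers enumerated before stage $s$.

**Begin Stage $s$.**

1. For $j=0,\dots,s$ in turn, do the following.

   1.1. Look for $n$ and $a$ such that
   $$n_j<n\le s,\qquad a\le b_{j+1},\qquad a\in G_s,\qquad \mathbf M(X_s[n])\sim_s d_a,\qquad d_a\not\sim_s d_e.$$
   If there are any, take the least such pair and say that $j$ *objects* with *witness* $a$. Reset both $n_j$ and $r_j$ to $s$. If $j=0$, also make $a$ the target.

   1.2. If $F(e,j,s)$ holds, reset $r_j$ to $s$.

2. Find the least $i\le s$, if any, such that $W_{i,s}\cap X_s=\emptyset$ and $W_{i,s}$ contains some $x>\max(2i,r_0,\dots,r_i)$. Enumerate the least such $x$ into $X$, and say that $i$ *acts*.

**End Stage $s$.**

Each $i$ acts at most once, and the target always belongs to $G$.

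On input $x$, program $q(j,i)$ searches for the first stage $s>x$ at which $r_j$ is reset and before which exactly $i$ numbers below $j$ have acted. It outputs $X_s(x)$.

**Claim 4.5** *Suppose $r_j$ is reset infinitely often. Then $X_s[s]=X[s]$ at almost all stages $s$ at which $r_j$ is reset. Moreover, **M** **T**-converges on $X$ to a definition $d_{a^*}$ of $X$ with $a^*\in G$ and $a^*\le b_j$.*

*Proof.* Let $i$ be the number of indices below $j$ that ever act. Consider a stage $s$, later than all these actions, at which $r_j$ is reset. Every number enumerated from then on exceeds $s$, so $X_s[s]=X[s]$.

It follows that $\varphi_{q(j,i)}=X$. Hence $X\in\mathcal R_{0,1}$ and $h(\mathrm{MinProg}(X))\le b_j$. The assumption on **M** supplies $a^*$. □

**Claim 4.6** *Suppose the target has a final value $e$ and $j$ objects only finitely often. If **M** **T**-converges on $X$ to $d_a$, where $a\in G$ and $a\le b_{j+1}$, then $d_a\sim d_e$.*

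*Proof.* Fix $n$ beyond the final value of $n_j$ with $\mathbf M(X[n])\sim d_a$. If $d_a\not\sim d_e$, then $n$ and $a$ satisfy the conditions of Step 1.1 at almost all stages. So $j$ would object infinitely often. □

**Claim 4.7** *Each $j$ objects only finitely often. In particular, the target has a final value.*

*Proof.* Let $j$ be the least counterexample, and take $a^*$ from Claim 4.5. We have $n_j\to\infty$, and $X_s[s]=X[s]$ at almost all objections by $j$. So the witness $a$ of every sufficiently late objection by $j$ satisfies $d_a\sim d_{a^*}$.

The target $e$ also satisfies $d_e\sim d_{a^*}$ at all sufficiently late stages. If $j=0$, this is because the target is the witness of the most recent objection by $0$. If $j>0$, the target has a final value by minimality of $j$, and Claim 4.6 applies to $j-1$ because $a^*\le b_j$.

All targets, and all witnesses for $j$, come from one finite set. On the corresponding definitions, $\sim_s$ eventually agrees with $\sim$. So a sufficiently late objection by $j$ has $d_a\sim_s d_e$, contrary to Step 1.1. □

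From now on, $e$ is the final target.

**Claim 4.8** *Each $r_j$ is reset only finitely often.*

*Proof.* Otherwise take $a^*$ from Claim 4.5. By Claims 4.6 and 4.7, $d_e\sim d_{a^*}$, so $d_e$ defines $X$. By (4.6), Step 1.2 resets $r_j$ only finitely often. By Claim 4.7, so does Step 1.1. This is a contradiction. □

By Claim 4.8 and Step 1.2, there is no $j$ for which $F(e,j,s)$ holds infinitely often. By (4.6), $d_e$ defines $X$. Since $e\in G$, the set $X$ is computable.

On the other hand, at most $i$ of the numbers $0,\dots,2i$ enter $X$, so the complement of $X$ is infinite. Since each restraint settles and each index acts at most once, Step 2 makes $X$ meet every infinite $W_i$. So $X$ is simple, and therefore not computable. This contradiction proves (a).

(b) Take $\delta$ and **M** from Theorem 4.1 for the size bound $x\mapsto2x$. Let $\mathrm{Comp}(e)$ be the $\Sigma^0_3$-sentence

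$$(\exists p)(\forall x,y)\,[\delta_e(x,y)\to\text{Turing machine }p\text{ outputs }y\text{ on input }x].$$

Let $d_e$ be the $\Sigma^0_4$-definition

$$[\mathrm{Comp}(e)\wedge\delta_e(x,y)]\ \vee\ [\neg\mathrm{Comp}(e)\wedge y=0].$$

Since **PA** proves $\delta_e$ total, it proves $d_e$ computable, by cases on $\mathrm{Comp}(e)$. If $\delta_e\sim_{\mathbf{PA}}\delta_{e'}$, then $d_e\sim_{\mathbf{PA}}d_{e'}$. If $\delta_e$ defines a computable function, then $d_e$ defines the same function. So the machine that outputs $d_e$ whenever **M** outputs $\delta_e$ is as required. □ for Theorem 4.5

## 5 Open Questions

1. Which classes in **Bc** can be **PA**-identified so that the final theory has a $\Sigma^0_1$-axiom whose size is computably bounded in the size of a minimal program?

2. Theorems 4.3(a) and 4.4 apply to inference of languages from positive data. For which classes of languages can the final theory also be given a short axiom, as in Theorem 4.1?

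3. Replace $\sim_{\mathbf T}$ by an arbitrary r.e. equivalence relation on definitions that respects what they define. For which such relations can $\mathcal R$ be identified? Gold's argument excludes the decidable ones, while logical equivalence suffices by Corollary 4.1.
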